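\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\dv}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{The Cost of Finite State Lookahead in a Class of Relay Channels with Informed Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a relay channel whose state is revealed to the source alone, and only $L$ symbols in advance. The code length and the memory of all terminals are unrestricted. The relay reaches the destination over a $q$-ary link whose symbols are permuted by the state, subject to a connectivity condition. We determine the asymptotic capacity loss relative to noncausal state knowledge in two cases. In the discrete memoryless case there is no direct link, and the source--relay link is state-free, with capacity $\ln q$, a unique optimal input distribution and dispersion $V>0$. The loss is then $(1+o(1))\sqrt{V\ln L/L}$. In the Gaussian case the source divides its power between orthogonal links to the relay and the destination, whose interference is independent of the permutations. Above an explicit power threshold the loss is $(\kappa+o(1))\sqrt{V\ln L/L}$, with explicit $\kappa$ and $V$. In comparison, a single-user discrete memoryless channel loses only $O(\ln L/L)$. In both cases, the best block Markov scheme that looks a fixed number $k$ of blocks ahead loses asymptotically $\sqrt{1+1/k}$ times the minimum.
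\end{abstract}

\section{Introduction}\label{secI}

In the state-dependent relay channel (RC) with informed source, an i.i.d.\ state sequence governs the channel and is revealed to the source, but not to the relay or the destination. Zaidi, Shamai, Piantanida and Vandendorpe \cite{ZSPV10,ZSPV13} gave two coding schemes for this model. In the first, the source describes the state two blocks before it occurs \cite[Theorem 1 and Remark 2]{ZSPV10}. In the second, it describes one block in advance the input that the relay should send \cite[Theorems 2 and 4]{ZSPV10}. The blocks grow without bound, so both schemes need unlimited knowledge of the future, as do the later schemes of \cite{SD11,LSY12}. This paper asks how far that requirement can be reduced. Let $C_L$ be the capacity when the source sees the state $L$ symbols ahead. We study the loss $C_\infty-C_L$.

For a single user, limited lookahead is considered in \cite{ESZ05,WE06}. The construction of Li and El Gamal \cite{LE18} shows that the loss is $O(\ln L/L)$ for every discrete memoryless (DM) channel; see Section~\ref{secIV_C}. With an uninformed relay, information about the state must also cross a noisy link before a deadline. This resembles joint source--channel coding, as already observed in \cite{ZSPV10}. For block codes of length $n$ in that problem, Kochman, Ordentlich and Polyanskiy \cite{KOP19} prove an excess distortion of $\Omega(n^{-1/2})$ in a binary setting, while separation gives order $\sqrt{\ln n/n}$. It also resembles coding with fixed delay, for which converses are given by Pinsker \cite{P67}, Sahai \cite{S08}, and Lee, Tan and Khisti \cite{LTK16}. The last of these treats symmetric channels at a back-off $n^{-t}$ from capacity, with $t<1/3$.

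These converses do not determine $C_\infty-C_L$. Our codes have no block structure, and the relay is not required to decode or reconstruct anything. The source knows the whole message from the start, so it may try to send most of its information early. Moreover, the fixed-delay bounds on the error probability have a prefactor at most of the order of the back-off, and this is the size of the effect to be measured.

We find the loss, with its exact constant, for one DM class (Theorem~\ref{thm:dm}) and one Gaussian class (Theorem~\ref{thm:g}). In both, the state permutes the symbols of a finite-alphabet relay--destination link, as in Definition~\ref{def:mask}. The loss has order $\sqrt{\ln L/L}$. Its constant is set by the dispersion \cite{PPV10} of the source--relay link and does not depend on the state probabilities. Coming within $\delta$ of capacity therefore takes a lookahead of order $\delta^{-2}\ln(1/\delta)$ on these channels, against $O(\delta^{-1}\ln(1/\delta))$ for a single DM link. On these channels, the lookahead needed by the best one-block-ahead scheme can asymptotically be halved, and no code does better. We know of no earlier determination of the lookahead loss of a relay channel.

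The main work is the upper bound on $C_L$. It shows that a nearly optimal relay must be able to estimate each source input within $L$ steps, and that this is impossible too close to capacity. The second part uses a chain-rule form of the area theorem \cite{MMRU09}; related ideas appear in \cite{PSS07,VWCS13}. The change of measure on a window follows \cite{P67,S08,LTK16}. The lower bound combines known tools: input description \cite{ZSPV10,SD11}, tree codes \cite{F74,LTK16} and lattice precoding \cite{ESZ05}.

Both theorems concern the regime in which the two hops have equal capacity at the optimum. In the DM case this is an assumption, made together with uniqueness of the optimal input and positive dispersion. In the Gaussian case it results from the optimal power split, for every source power above a threshold. We do not treat a Gaussian relay--destination link.

\section{System Model and Definitions}\label{secII}

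Logarithms are natural. The message $M$ is uniform and independent of the i.i.d.\ states. A code of length $n$ with \emph{lookahead} $L$ consists of deterministic maps
\begin{equation}
X_{1,i}=\phi_{1,i}\big(M,S^{\min(i+L,n)}\big),\qquad X_{2,i}=\phi_{2,i}(Y_2^{i-1}),\qquad \hat M=\psi(Y_3^n),
\end{equation}
where $X_1$ and $X_2$ are the source and relay inputs, and $Y_2$ and $Y_3$ are the outputs at the relay and the destination. A rate is achievable if the average error probability tends to zero as $n\to\infty$ with $L$ fixed. The supremum of achievable rates is $C_L$. The case $L=\infty$ is the model of \cite{ZSPV10}.

\begin{definition}\label{def:mask}
Let $\mc A$ have $q\ge2$ elements, and put $r=\ln q$. Let $Q_S$ be a distribution with full support on a finite set $\mc S$, and let $\pi_s$, $s\in\mc S$, be permutations of $\mc A$. Join $x,x'\in\mc A$ by an edge if $\pi_s(x)=\pi_{s'}(x')$ for some $s,s'$. The link that maps $X_2$ to $\pi_S(X_2)$, with $S\sim Q_S$, is \emph{masking} if this graph is connected.
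\end{definition}

For example, $X_2+S \bmod q$ with $S\sim\mathrm{Bernoulli}(p)$ is masking for every $0<p<1$.

\begin{definition}\label{def:block}
Divide time into blocks of length $m$, and let $k\ge1$. In an \emph{$(m,k)$ block Markov code}, the source input in block $j$ depends on the message and on the states of blocks $1,\dots,j+k$. The relay input in block $j$ depends on its outputs in blocks $1,\dots,j-1$. Such a code has lookahead $L=(k+1)m-1$. Let $C_{m,k}$ be the supremum of the rates achievable with these codes.
\end{definition}

The schemes of \cite{ZSPV10} have this form with $k=1$ or $k=2$. The next notion covers both kinds of code.

\begin{definition}\label{def:window}
A code has \emph{window} $\ell$ if there is a nondecreasing map $\tau$ from $\{1,\dots,n\}$ to itself such that, for every $t$, $X_{1,t}$ is a function of $(M,S^{\tau(t)})$ and $X_2^{\tau(t)}$ is a function of $Y_2^{\min(t+\ell-1,n)}$.
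\end{definition}

A code with lookahead $L$ has window $L$: take $\tau(t)=\min(t+L,n)$. An $(m,k)$ block Markov code has window $km$: take $\tau(t)=\min((j+k)m,n)$ for $t$ in block $j$.

We write $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. It is a metric, and $d^2(P,P')\le D(P\|P')$. Given the dispersion $V$ of the source--relay link, we put
\begin{equation}
\epsilon_\ell=\sqrt{\frac{V\ln \ell}{\ell}}.
\end{equation}
All $O(\cdot)$ and $o(\cdot)$ terms may depend on the channel, including $Q_S$, but not on the code.

\section{The Discrete Memoryless RC with Informed Source}\label{secIII}

In this section the channel law is
\begin{equation}\label{eq:dm}
P(y_2,y_3|x_1,x_2,s)=W(y_2|x_1)\,\mathbf 1\{y_3=\pi_s(x_2)\},
\end{equation}
where $W$ has finite alphabets and capacity $C_R$. Write $W_x=W(\cdot|x)$, and identify inputs with equal rows. Let $p^*$ be a capacity-achieving input distribution and $\nu=p^*W$. Put $\imath(x,y)=\ln(W(y|x)/\nu(y))$, and let $v(x)$ be the variance of $\imath(x,Y)$ under $Y\sim W_x$. The dispersion is $V=\sum_xp^*(x)v(x)$. Recall that $D(W_x\|\nu)\le C_R$, with equality on the support of $p^*$.

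\begin{theorem}\label{thm:dm}
Suppose that the relay link in \eqref{eq:dm} is masking, $p^*$ is unique, $V>0$ and $C_R=r$. Then $C_\infty=r$ and, as $L\to\infty$,
\begin{equation}
C_L=r-(1+o(1))\sqrt{\frac{V\ln L}{L}}.
\end{equation}
For fixed $k$ and $L=(k+1)m-1\to\infty$, we have $C_{m,k}=r-\big(\sqrt{1+1/k}+o(1)\big)\epsilon_L$.
\end{theorem}

\begin{remark}
The constant can be understood as follows. If the source describes the relay input at rate $C_R-\Delta$, a tree code misses its deadline with probability about $e^{-L\Delta^2/(2V)}$. This balances the back-off $\Delta$ when $\Delta\approx\epsilon_L$. The upper bound shows that nothing is gained, to this order, by sending information early or by letting the relay fail gracefully.
\end{remark}

\subsection{Upper Bound on the Capacity}\label{secIII_A}

Fix a code with window $\ell$. To lighten notation, write
\[
X_t=X_{1,t},\quad Y_t=Y_{2,t},\quad A_i=X_{2,i},\quad B_i=\pi_{S_i}(A_i),\quad \Theta=(M,S^n).
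\]
Define the information rate through the relay, and the unused capacity of each hop, by
\begin{equation}\label{eq:slack}
\rho=\tfrac1nI(M;B^n),\qquad \delta_1=C_R-\rho,\qquad \delta_2=r-\rho.
\end{equation}
Up to and including Lemma~\ref{lem:hybrid}, we use about $W$ only that it is memoryless and that $I(X^n;Y^n)\le nC_R$. These steps will therefore apply in Section~\ref{secIV} as well.

Since $M$ is independent of $S^n$, and $A^n$ is a function of $Y^n$,
\begin{equation}\label{eq:chain}
n\rho\le I(M;B^n|S^n)=I(M;A^n|S^n)\le I(M;Y^n|S^n)\le I(\Theta;Y^n)=I(X^n;Y^n)\le nC_R .
\end{equation}
Also $n\rho\le H(B^n)\le nr$. Hence $\delta_1,\delta_2\ge0$, and
\begin{subequations}\label{eq:facts}
\begin{align}
I(S^n;Y^n)&=I(\Theta;Y^n)-I(M;Y^n|S^n)\le n\delta_1,\label{eq:f1}\\
I(\Theta;Y^n|A^n)&=I(\Theta;Y^n)-I(\Theta;A^n)\le n\delta_1,\label{eq:f2}\\
H(A^n|\Theta)&=H(B^n|\Theta)\le H(B^n|M)\le n\delta_2.\label{eq:f3}
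\end{align}
\end{subequations}

The first lemma says that if the input and the output of a masking link are each nearly independent of the state, then the input is nearly uniform.

\begin{lemma}\label{lem:mask}
Let $K_0=32q^4/Q_{\min}$, where $Q_{\min}=\min_sQ_S(s)$. For any random variables $(S,A,G)$ with $S\sim Q_S$ and $A\in\mc A$, and with $B=\pi_S(A)$,
\[
r-H(A|G)\le K_0\big[I(S;A,G)+I(S;B,G)\big].
\]
\end{lemma}

\textbf{Proof:} For each value $g$ of $G$, let
\[
J(g)=D(P_{S,A|g}\|Q_S\times P_{A|g})+D(P_{S,B|g}\|Q_S\times P_{B|g}).
\]
Then $\E J(G)=I(S;A,G)+I(S;B,G)$. Fix $g$, and put $u=\sqrt{P_{A|g}}$ and $w=\sqrt{P_{B|g}}$. Since $P_{S,A|g}(s,x)=P_{S,B|g}(s,\pi_s(x))$, the triangle inequality for $d$ gives
\[
\sum_{s,x}Q_S(s)\big(u(x)-w(\pi_s(x))\big)^2\le 2J(g).
\]
So $|u(x)-u(x')|\le2\sqrt{2J(g)/Q_{\min}}$ on every edge of the graph in Definition~\ref{def:mask}. The graph is connected and $\min u\le q^{-1/2}\le\max u$. Therefore $(u(x)-q^{-1/2})^2\le 8q^2J(g)/Q_{\min}$ for all $x$. Bounding divergence by $\chi^2$-divergence,
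\[
r-H(A|G=g)\le q\sum_x\big(u(x)^2-q^{-1}\big)^2\le4q\sum_x\big(u(x)-q^{-1/2}\big)^2\le K_0J(g).
\]
Average over $g$. \qed

The second lemma extracts an estimator with bounded delay from an arbitrary code. The linear dependence on $\delta_1+\delta_2$ is needed for the exact constant.

\begin{lemma}\label{lem:est}
There are estimates $\hat X_t$, each a function of $Y^{\min(t+\ell-1,n)}$, such that
\begin{equation}\label{eq:est}
\frac1n\sum_{t=1}^n\E\,d^2\big(W_{X_t},W_{\hat X_t}\big)\le 8(K_0+1)(\delta_1+\delta_2).
\end{equation}
\end{lemma}

\textbf{Proof:} Let $\sigma(i)$ be the number of times $t$ with $\tau(t)<i$. The inputs $X^{\sigma(i)}$ are functions of $(M,S^{i-1})$, so $S_i$ is independent of $(M,S^{i-1},Y^{\sigma(i)})$. Put
\[
G_i=(A^{i-1},Y^{\sigma(i)}),\qquad F_t=(Y^{t-1},A^{\tau(t)}).
\]

We first show that the relay learns little about $A_i$ before the source has seen $S_i$. By independence of the states and \eqref{eq:f1},
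\[
\sum_iI(S_i;A_i,G_i)\le\sum_iI(S_i;Y^n)\le I(S^n;Y^n)\le n\delta_1 .
\]
Since $A^{i-1}$ is a function of $(B^{i-1},S^{i-1})$,
\begin{align*}
I(S_i;B_i,G_i)&\le I(S_i;B^n,M,S^{i-1},Y^{\sigma(i)})=I(S_i;B^n|M,S^{i-1},Y^{\sigma(i)})\\
&\le H(B^n|M,S^{i-1},Y^{\sigma(i)})-H(B^n|M,S^{i},Y^{\sigma(i+1)}).
\end{align*}
These terms telescope to at most $H(B^n|M)\le n\delta_2$. By the chain rule and Lemma~\ref{lem:mask},
\begin{align}
\sum_tI(A^n;Y_t|F_t)&=\sum_{(i,t):\,\tau(t)<i}I(A_i;Y_t|A^{i-1},Y^{t-1})=\sum_iI(A_i;Y^{\sigma(i)}|A^{i-1})\nonumber\\
&\le\sum_i\big[r-H(A_i|G_i)\big]\le nK_0(\delta_1+\delta_2).\label{eq:early}
\end{align}

Next, $I(\Theta;Y_t|F_t)\le I(A^n;Y_t|F_t)+I(\Theta;Y_t|A^n,Y^{t-1})$. Summing, and using \eqref{eq:early} and \eqref{eq:f2},
\begin{equation}\label{eq:d1}
\sum_t\E\,D\big(P_{Y_t|\Theta,F_t}\|P_{Y_t|F_t}\big)\le nK_0(\delta_1+\delta_2)+n\delta_1 .
\end{equation}
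The law of $Y_t$ given $(\Theta,Y^{t-1})$ is $W_{X_t}$. So, by \eqref{eq:f3},
\begin{equation}\label{eq:d2}
\sum_t\E\,D\big(P_{Y_t|\Theta,F_t}\|W_{X_t}\big)=\sum_tI(A^{\tau(t)};Y_t|\Theta,Y^{t-1})\le I(A^n;Y^n|\Theta)\le n\delta_2 .
\end{equation}
From \eqref{eq:d1}, \eqref{eq:d2} and the triangle inequality,
\[
\sum_t\E\,d^2(W_{X_t},P_{Y_t|F_t})\le2n(K_0+1)(\delta_1+\delta_2).
\]
Let $\hat X_t$ minimize $d(W_x,P_{Y_t|F_t})$ over the finitely many values $x$ that $X_t$ can take. Then $d(W_{X_t},W_{\hat X_t})\le2d(W_{X_t},P_{Y_t|F_t})$, which gives \eqref{eq:est}. By Definition~\ref{def:window}, $F_t$ is a function of $Y^{\min(t+\ell-1,n)}$. \qed

Now let $\tilde W$ be a second memoryless channel, with $\tilde W_x\ll W_x$ for all $x$. Let $\tilde Y^n$ be its output for the input $X^n$, conditionally independent of $Y^n$. We write $\Prb$ for the law of $(X^n,Y^n)$ and $\Prb_t$ for the law of $(X^n,(Y^{t-1},\tilde Y_t^n))$. Thus, under $\Prb_t$, the channel switches to $\tilde W$ at time $t$. For $t\le n-\ell+1$, define
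\[
\Xi_t(x^n,y^n)=\sum_{j=t}^{t+\ell-1}\ln\frac{\tilde W(y_j|x_j)}{W(y_j|x_j)} .
\]

\begin{lemma}\label{lem:hybrid}
With $O_t=(Y^{t-1},\tilde Y_{t+1}^n)$,
\begin{equation}\label{eq:area}
I(X^n;Y^n)-I(X^n;\tilde Y^n)=\sum_{t=1}^n\big[I(X_t;Y_t|O_t)-I(X_t;\tilde Y_t|O_t)\big].
\end{equation}
Moreover, for $t\le n-\ell+1$, any real $z$, and any event $E$ determined by $(x^n,y^{t+\ell-1})$,
\begin{equation}\label{eq:com}
\Prb_t(E)\le\Prb_t(\Xi_t>z)+e^{z}\,\Prb(E).
\end{equation}
\end{lemma}

\textbf{Proof:} The $t$-th summand in \eqref{eq:area} equals $I(X^n;Y^t,\tilde Y_{t+1}^n)-I(X^n;Y^{t-1},\tilde Y_t^n)$, so the sum telescopes. On the coordinates $(x^n,y^{t+\ell-1})$, the density of $\Prb_t$ with respect to $\Prb$ is $e^{\Xi_t}$. This gives \eqref{eq:com}. \qed

Although $\Prb_t$ alters the entire future, \eqref{eq:com} pays for only $\ell$ symbols. This is what allows the code length and the memory to be arbitrary.

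\begin{proposition}\label{prop:dm}
Under the assumptions of Theorem~\ref{thm:dm}, consider a sequence of codes with windows $\ell\to\infty$, with $n/\ell\to\infty$ and $\delta_1+\delta_2=O(\epsilon_\ell)$. Then $\delta_1\ge(1-o(1))\epsilon_\ell$.
\end{proposition}

\textbf{Proof:} Suppose instead that $\delta_1\le(1-2\theta)\epsilon_\ell$ along a subsequence, for some fixed $\theta\in(0,1/2)$. Put $\lambda=(1-\theta)\epsilon_\ell/V$, so that
\begin{equation}\label{eq:lambda}
\lambda V-\delta_1\ge\theta\lambda V,\qquad \tfrac12\ell\lambda^2V=\tfrac12(1-\theta)^2\ln\ell .
\end{equation}
Draw $t$ uniformly from $\{1,\dots,n-\ell+1\}$, independently of everything else. We write $\E_t$ for the average over $t$. Convergence in probability includes this draw.

\emph{Step 1: most windows have the optimal composition.} Cut $\{1,\dots,n\}$ into consecutive intervals of length $\ell$, starting at one of $\ell$ possible offsets. Mutual information across a memoryless channel is subadditive over disjoint sets of positions. At most $2\ell$ positions are left over, and they contribute $o(n)$. Averaging over the offset and using \eqref{eq:chain},
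\begin{equation}\label{eq:windows}
\tfrac1\ell\,\E_t\, I(X_t^{t+\ell-1};Y_t^{t+\ell-1})\ge\rho-o(1)=r-o(1).
\end{equation}
Let $\hat p_t$ be the type of $X_t^{t+\ell-1}$. Conditioning on it and using concavity of $I(\cdot,W)$,
\[
I(X_t^{t+\ell-1};Y_t^{t+\ell-1})\le|\mc X_1|\ln(\ell+1)+\ell\,\E\, I(\hat p_t,W).
\]
So the nonnegative variable $C_R-I(\hat p_t,W)$ has mean $o(1)$. By compactness and uniqueness of $p^*$, we get $\hat p_t\to p^*$ in probability. In particular,
\begin{equation}\label{eq:comp}
\frac1\ell\sum_{j=t}^{t+\ell-1}v(X_j)\to V\quad\text{in probability}.
\end{equation}
Since $v$ is bounded, also $n^{-1}\sum_{j=1}^n\E v(X_j)\to V$.

\emph{Step 2: a tilted channel loses information.} Let $\xi(x,y)=\imath(x,y)-D(W_x\|\nu)$, and let $c$ be the maximum of $|\xi|$ over pairs with $W(y|x)>0$. On these pairs define
\[
\tilde W(y|x)=W(y|x)\big(1-\lambda\xi(x,y)\big),
\]
and put $\tilde W(y|x)=0$ elsewhere. This is a channel for large $\ell$. Taylor expansion gives
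\[
D(\tilde W_x\|W_x)=\tfrac12\lambda^2v(x)+O(\lambda^3),\qquad D(\tilde W_x\|\nu)\le C_R-\lambda v(x)+O(\lambda^2).
\]
Hence $I(X^n;\tilde Y^n)\le\sum_j\E D(\tilde W_{X_j}\|\nu)\le n(C_R-\lambda V+o(\lambda))$. By \eqref{eq:chain} and \eqref{eq:lambda},
\begin{equation}\label{eq:drop}
I(X^n;Y^n)-I(X^n;\tilde Y^n)\ge n\lambda\,(\theta V-o(1)).
\end{equation}

\emph{Step 3: the estimates survive the tilt.} Under $\Prb_t$, given $X^n$, the variable $\Xi_t$ is a sum of independent terms. Its mean is $\frac12\lambda^2\sum_{j=t}^{t+\ell-1}v(X_j)+O(\ell\lambda^3)$, and its variance is $O(\ell\lambda^2)=O(\ln\ell)$. By \eqref{eq:lambda}, \eqref{eq:comp} and Chebyshev's inequality, $\Xi_t/\ln\ell\to(1-\theta)^2/2$ in probability. Apply \eqref{eq:com} with $z=\frac12(1-\theta)\ln\ell$, and then Lemma~\ref{lem:est} and Markov's inequality. For every fixed $\eta>0$,
\begin{equation}\label{eq:survive}
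\E_t\,\Prb_t\big(d(W_{X_t},W_{\hat X_t})>\eta\big)\le o(1)+\ell^{(1-\theta)/2}\,O(\epsilon_\ell/\eta^2)=o(1).
\end{equation}
Here $\hat X_t$ is the function from Lemma~\ref{lem:est}, evaluated on the altered outputs.

\emph{Step 4: contradiction.} The rows of $W$ are distinct, so \eqref{eq:survive} gives $\E_t\Prb_t(\hat X_t\ne X_t)\to0$. By Fano's inequality and $\ell=o(n)$,
\begin{equation}\label{eq:fano}
\sum_{t=1}^nH(X_t|\tilde Y_t,O_t)=o(n).
\end{equation}
On the other hand, $\tilde W\le(1+c\lambda)W$ entrywise. Therefore
\[
H(X_t|\tilde Y_t,O_t)\le\E\big[-\ln P_{X_t|Y_t,O_t}(X_t|\tilde Y_t,O_t)\big]\le(1+c\lambda)H(X_t|Y_t,O_t).
\]
So the $t$-th summand of \eqref{eq:area}, which equals $H(X_t|\tilde Y_t,O_t)-H(X_t|Y_t,O_t)$, is at most $c\lambda H(X_t|\tilde Y_t,O_t)$. By \eqref{eq:fano} the sum is at most $o(n\lambda)$. This contradicts \eqref{eq:drop}. \qed

\textbf{Proof of the upper bounds in Theorem~\ref{thm:dm}:} Clearly $C_\infty\le r$. Let $R_\ell$ be achievable by codes with window $\ell$. By Fano's inequality there is such a code with $n\ge\ell^2$ and $\rho\ge R_\ell-1/\ell$. Here $\delta_1=\delta_2=r-\rho$. Apply Proposition~\ref{prop:dm} to those $\ell$ for which $\delta_1\le\epsilon_\ell$; for the others there is nothing to prove. This gives $R_\ell\le r-(1-o(1))\epsilon_\ell$. Take $\ell=L$ for $C_L$. For $C_{m,k}$ take $\ell=km$, and note that $\epsilon_{km}/\epsilon_L\to\sqrt{1+1/k}$. \qed

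\subsection{Lower Bound on the Capacity}\label{secIII_B}

We construct $(m,k)$ block Markov codes for any parameters with
\begin{equation}\label{eq:mk}
\ell=km\to\infty,\qquad m\ge\ell^{2/3}.
\end{equation}
The construction is stated so that it also covers Section~\ref{secIV}. Suppose that one block of the source--relay link carries a random codeword $\dv c$ and produces an output $\dv y$. Suppose also that a decoding metric $\jmath$ satisfies
\begin{subequations}\label{eq:metric}
\begin{align}
\E\,e^{\jmath(\dv c,y)}&\le1\quad\text{for every fixed output } y,\label{eq:m1}\\
\ln\E\,e^{-\lambda\jmath(\dv c,\dv y)}&\le m\big[-\lambda C_R+\tfrac12\lambda^2(V+o(1))\big]+O(\lambda\ln m)\quad\text{as }\lambda\downarrow0,\ \ell\to\infty.\label{eq:m2}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:tree}
Assume \eqref{eq:mk} and \eqref{eq:metric}. Fix $\theta>0$, and let $m'\le m$ be a positive integer such that $R'=m'r/m\le C_R-(1+\theta)\epsilon_\ell$. Then the rate $R'-o(\epsilon_\ell)$ is achievable through the relay with $(m,k)$ block Markov codes.
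\end{lemma}

\textbf{Proof:} Consider a frame of $J+k$ blocks. For $j\le J$, the source wants the destination to receive a word $\dv u_j\in\mc A^{m'}$ in the first $m'$ positions of block $j+k$. For now, let these words be independent and uniform. At the start of block $j$, the source applies the permutations $\pi_{S_i}^{-1}$ of those positions to $\dv u_j$. This gives the desired relay input $\dv a_j$. For $j>J$, let $\dv a_j$ be a fixed word.

Attach an independent random codeword to every finite sequence of words in $\mc A^{m'}$. In block $j$ the source sends the codeword of $(\dv a_1,\dots,\dv a_j)$. At the end of block $j+k-1$, the relay finds a path of depth $j+k-1$ with the largest total metric. It transmits the $j$-th word of that path in block $j+k$.

Put $\zeta=mR'+\ln\ell$, and let $\Sigma_h$ be the metric of the true path over its last $h$ blocks. If the relay errs, then for some $h\ge k$ a path that leaves the true path in exactly the last $h$ blocks has metric at least $\Sigma_h$ there. There are at most $e^{hmR'}$ such paths, and their last $h$ codewords are independent of the outputs. By \eqref{eq:m1} and Markov's inequality, each has metric at least $h\zeta$ on those blocks with probability at most $e^{-h\zeta}$. The error probability $p_e$ thus satisfies
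\[
p_e\le\Pr\big(\Sigma_h\le h\zeta\text{ for some }h\ge k\big)+\sum_{h\ge k}\ell^{-h}.
\]
Take $\lambda=(1+\theta)\epsilon_\ell/V$ and $\mu=\E e^{-\lambda(\jmath(\dv c,\dv y)-\zeta)}$. By \eqref{eq:mk}, $\ln\ell=o(m\lambda)$. So \eqref{eq:m2} gives
\[
\ln\mu\le-\tfrac12m\lambda^2V(1-o(1))<0 .
\]
The true branch metrics are i.i.d., so $e^{-\lambda(\Sigma_h-h\zeta)}$, $h\ge k$, is a nonnegative supermartingale. By the maximal inequality,
\[
p_e\le\mu^k+2/\ell\le\ell^{-(1+\theta)^2/2+o(1)}+2/\ell=o(\epsilon_\ell),
\]
uniformly in $j$ and $J$.

Fix a tree for which the error probability, averaged over $j\le J$, obeys this bound. Whenever the relay is correct, the destination receives $\dv u_j$. By Fano's inequality, the mutual information between $(\dv u_1,\dots,\dv u_J)$ and the outputs of the relay link in the frame is at least $J[mR'(1-o(\epsilon_\ell))-\ln2]$. Successive frames form a discrete memoryless channel with input $(\dv u_1,\dots,\dv u_J)$. An outer code for this channel achieves that mutual information and needs no further state knowledge. Let $J\to\infty$, and note that $1/m=o(\epsilon_\ell)$. \qed

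\textbf{Proof of the lower bounds in Theorem~\ref{thm:dm}:} Draw $\dv c$ i.i.d.\ from $p^*$, and put $\jmath(\dv c,\dv y)=\sum_i\imath(c_i,y_i)$. Then \eqref{eq:m1} holds with equality. On the true pair, each summand is bounded, with mean $C_R$ and variance $V$; this gives \eqref{eq:m2}. Take $m'=\lfloor m(1-(1+\theta)\epsilon_\ell/r)\rfloor$. Since $\theta>0$ is arbitrary, Lemma~\ref{lem:tree} gives
\[
C_{m,k}\ge r-(1+o(1))\epsilon_{km}.
\]
This settles the case of fixed $k$. For $C_L$, choose
\begin{equation}\label{eq:choice}
m=\lceil L^{2/3}\rceil,\qquad k=\lfloor L/m\rfloor-1 .
\end{equation}
Then $(k+1)m\le L$, $km/L\to1$, and \eqref{eq:mk} holds. Finally, $C_\infty\ge\lim_LC_L=r$. \qed

\section{The Gaussian RC with Informed Source}\label{secIV}

We now take the parallel Gaussian RC with orthogonal components of \cite[Section IV]{ZSPV10}, and replace its relay--destination link by a masking link:
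\begin{subequations}\label{eq:g}
\begin{align}
Y_{2,i}&=X_{1R,i}+T_i+Z_{2,i},\\
Y^{(1)}_{3,i}&=X_{1D,i}+T_i+Z_{3,i},\\
Y^{(2)}_{3,i}&=\pi_{S_i}(X_{2,i}).
\end{align}
\end{subequations}
The interference $T_i$ and the noises $Z_{2,i}$, $Z_{3,i}$ are i.i.d.\ zero-mean Gaussian, with variances $Q\ge0$, $N_2>0$ and $N_3>0$. These three sequences and $S^n$ are mutually independent. The state is the pair $(S_i,T_i)$, and the source sees it $L$ symbols ahead. For every message and state sequence we require
\[
\sum_{i=1}^n\big(X_{1R,i}^2+X_{1D,i}^2\big)\le nP_1 .
\]
The source--relay link has capacity $r$ at the power $P^*=(q^2-1)N_2$. Put
\begin{equation}
V=\frac{1-q^{-4}}2,\qquad \kappa=\frac{q^2N_2}{N_3+P_1-P^*}.
\end{equation}

\begin{theorem}\label{thm:g}
Suppose that the relay link in \eqref{eq:g} is masking and that
\begin{equation}\label{eq:power}
P_1>P^*+\max(0,\,q^2N_2-N_3).
\end{equation}
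Then, for every $Q\ge0$, we have $C_\infty=r+\frac12\ln\big(1+(P_1-P^*)/N_3\big)$ and, as $L\to\infty$,
\begin{equation}
C_L=C_\infty-(\kappa+o(1))\sqrt{\frac{V\ln L}{L}}.
\end{equation}
For fixed $k$ and $L=(k+1)m-1\to\infty$, we have $C_{m,k}=C_\infty-\big(\kappa\sqrt{1+1/k}+o(1)\big)\epsilon_L$.
\end{theorem}

If the source spends enough power to give the source--relay link capacity $u$, the direct link is left with capacity
\[
\Gamma(u)=\frac12\ln\Big(1+\frac{P_1-N_2(e^{2u}-1)}{N_3}\Big).
\]
The function $\Gamma$ is concave and $\Gamma'(r)=-\kappa$. Condition \eqref{eq:power} says that $P_1>P^*$ and $\kappa<1$.

\begin{remark}
The source--relay link again needs spare capacity $\epsilon_L$. The source can obtain it by lowering the relayed rate, at unit cost, or by taking power from the direct link, at cost $\kappa$. It does the latter. The interference does not change $V$, in agreement with the dispersion of dirty paper coding found in \cite{Sc13}.
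\end{remark}

In the proofs we divide the signals of the source--relay link by $\sqrt{N_2}$, and write $\beta$ for its signal-to-noise ratio. Then $C_R=\frac12\ln(1+\beta)$. Put $\alpha=\beta/(1+\beta)$. As $\beta\to\beta^*=q^2-1$,
\begin{equation}\label{eq:V}
\tfrac12\alpha^2+(1-\alpha)^2\beta=\tfrac12\alpha(2-\alpha)\to V .
\end{equation}

\subsection{Upper Bound on the Capacity}\label{secIV_A}

Given a code, fix a realization of $T^n$ for which the error probability is at most its average, and subtract it from both noisy outputs. The result is a code for $Q=0$ with the same window and power constraint. Use the notation of Section~\ref{secIII_A}, with
\[
X_t=X_{1R,t}/\sqrt{N_2},\qquad W_x=\mc N(x,1),\qquad \beta=\frac1n\sum_t\E X_t^2 .
\]
Now $C_R$ depends on the code. Since $I(X^n;Y^n)\le nC_R$, the relations \eqref{eq:chain} and \eqref{eq:facts} and Lemmas~\ref{lem:est} and \ref{lem:hybrid} remain valid.

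\begin{proposition}\label{prop:g}
For any sequence of such codes with windows $\ell\to\infty$, with $n/\ell\to\infty$ and $\delta_1+\delta_2=O(\epsilon_\ell)$, we have $\delta_1\ge(1-o(1))\epsilon_\ell$.
\end{proposition}

\textbf{Proof:} Since $C_R-r=\delta_1-\delta_2\to0$, we have $\beta\to\beta^*$. Argue by contradiction, with $\theta$, $\lambda$ and the random index $t$ as in Proposition~\ref{prop:dm}.

\emph{Step 1.} Inequality \eqref{eq:windows} still holds, because the leftover positions carry at most $\ell\ln(1+n\beta/(2\ell))=o(n)$ nats. Let $\hat\beta_t=\ell^{-1}\sum_{j=t}^{t+\ell-1}X_j^2$, so that $\E_t\E\hat\beta_t\le\beta^*+o(1)$. A nonnegative integer variable of mean $a$ has entropy at most $1+\ln(1+a)$. Conditioning on $\lceil\ell\hat\beta_t\rceil$ therefore gives
\[
I(X_t^{t+\ell-1};Y_t^{t+\ell-1})\le1+\ln(2+\ell\,\E\hat\beta_t)+\tfrac\ell2\,\E\ln(1+\hat\beta_t+1/\ell).
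\]
With \eqref{eq:windows}, this yields $\E_t\E\frac12\ln(1+\hat\beta_t)\ge r-o(1)$. Consider the gap between $\frac12\ln(1+x)$ and its tangent at $\beta^*$. It is nonnegative, and bounded away from zero outside any neighborhood of $\beta^*$. At $x=\hat\beta_t$ its mean is $o(1)$. Hence $\hat\beta_t\to\beta^*$ in probability. By \eqref{eq:V}, the convergence \eqref{eq:comp} holds with
\[
v(x)=\tfrac12\alpha^2+(1-\alpha)^2x^2 .
\]

\emph{Step 2.} Let
\[
\tilde W_x=\mc N(gx,\omega),\qquad g=\frac{1-\lambda}{1-\lambda\alpha},\qquad \omega=\frac1{1-\lambda\alpha}.
\]
This multiplies the signal-to-noise ratio by
\[
\gamma=\frac{g^2}{\omega}=\frac{(1-\lambda)^2}{1-\lambda\alpha}=1-(2-\alpha)\lambda+O(\lambda^2),
\]
and $1-2\lambda\le\gamma\le1$. By \eqref{eq:V},
\[
I(X^n;\tilde Y^n)\le\tfrac n2\ln(1+\gamma\beta)=n\big(C_R-\lambda V+o(\lambda)\big).
\]
So \eqref{eq:drop} holds.

\emph{Step 3.} Under $\tilde W_x$, the mean and variance of the log-likelihood ratio $\ln(\tilde W_x/W_x)$ are
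\begin{align*}
\tfrac12\big[\omega-1-\ln\omega+(1-g)^2x^2\big]&=\tfrac12\lambda^2v(x)(1+O(\lambda)),\\
\tfrac12(\omega-1)^2+\omega(1-g)^2x^2&=\lambda^2v(x)(1+O(\lambda)),
\end{align*}
uniformly in $x$. By \eqref{eq:comp} and Chebyshev's inequality given $X^n$, again $\Xi_t/\ln\ell\to(1-\theta)^2/2$ in probability. So \eqref{eq:survive} holds. Since $d^2(W_x,W_{x'})=2-2e^{-(x-x')^2/8}$, it follows that $\hat X_t-X_t\to0$ in probability under $\Prb_t$.

\emph{Step 4.} Write $\tilde Y_t/g=X_t+N$, where $N\sim\mc N(0,1/\gamma)$. For $h>0$, project $\hat X_t$ onto the interval $[\tilde Y_t/g-h,\tilde Y_t/g+h]$. If $|N|\le h$, the interval contains $X_t$, and the error is at most $\min(|\hat X_t-X_t|,2h)$. Otherwise it is at most $2|N|$. So the minimum mean-square error satisfies
\[
\mmse(X_t|\tilde Y_t,O_t)\le\E_{\Prb_t}\min\big\{(\hat X_t-X_t)^2,4h^2\big\}+4\,\E\big[N^2\mathbf 1\{|N|>h\}\big].
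\]
It is also at most $1/\gamma$, which handles the last $\ell-1$ positions. Average over $t$, let $\ell\to\infty$, and then let $h\to\infty$. This gives $\sum_{t=1}^n\mmse(X_t|\tilde Y_t,O_t)=o(n)$.

For $X$ of finite variance and an independent standard normal $Z$, the identity of \cite{GSV05} states that $\frac{d}{du}I(X;\sqrt uX+Z)=\frac12\mmse(X|\sqrt uX+Z)$. The right side is nonincreasing in $u$. Applying it conditionally on $O_t$ and integrating over $[\gamma,1]$,
\[
I(X_t;Y_t|O_t)-I(X_t;\tilde Y_t|O_t)\le\tfrac12(1-\gamma)\,\mmse(X_t|\tilde Y_t,O_t)\le\lambda\,\mmse(X_t|\tilde Y_t,O_t).
\]
The sum in \eqref{eq:area} is thus at most $o(n\lambda)$, which contradicts \eqref{eq:drop}. \qed

\textbf{Proof of the upper bounds in Theorem~\ref{thm:g}:} The direct link has average power at most $P_1-N_2\beta$, and its noise is independent of $(M,B^n,X_{1D}^n)$. Hence $I(M;Y_3^n)\le n\rho+n\Gamma(C_R)$. By concavity of $\Gamma$,
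\begin{equation}\label{eq:price}
\tfrac1nI(M;Y_3^n)\le r-\delta_2+\Gamma(r)-\kappa(\delta_1-\delta_2)=r+\Gamma(r)-\big[\kappa\delta_1+(1-\kappa)\delta_2\big].
\end{equation}
This does not use the window, so Fano's inequality gives $C_\infty\le r+\Gamma(r)$.

Let $R_\ell$ be achievable with window $\ell$. Choose a code with $n\ge\ell^2$ and $n^{-1}I(M;Y_3^n)\ge R_\ell-1/\ell$. If the bracket in \eqref{eq:price} exceeds $\epsilon_\ell$, there is nothing to prove. Along the remaining $\ell$ we have $\delta_1+\delta_2=O(\epsilon_\ell)$, because $0<\kappa<1$. Proposition~\ref{prop:g} then gives
\[
R_\ell\le r+\Gamma(r)-(\kappa-o(1))\epsilon_\ell .
\]
Take $\ell=L$ or $\ell=km$, as before. \qed

\subsection{Lower Bound on the Capacity}\label{secIV_B}

\textbf{Proof of the lower bounds in Theorem~\ref{thm:g}:} Assume \eqref{eq:mk}, fix $\theta>0$, and choose $\beta$ so that $C_R=r+(1+\theta)\epsilon_\ell$. By Rogers' theorem \cite{R59}, $\mathbb R^m$ has a lattice covering by equal balls with density at most $m(\ln m)^{O(1)}$. So there is a lattice $\Lambda$ with covering radius at most $\sqrt{m\beta}$ whose cell volume satisfies
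\[
\ln\mathrm{vol}(\Lambda)\ge\tfrac m2\ln(2\pi e\beta)-O(\ln m).
\]
Let $\dv c$ be uniform on $\mathbb R^m/\Lambda$, and let $\dv T$ be the normalized interference in the current block. As in \cite{ESZ05}, the source sends the shortest vector $\dv x$ congruent to $\dv c-\alpha\dv T$ modulo $\Lambda$. Then $\|\dv x\|^2\le m\beta$ always. With $\dv y=\dv x+\dv T+\dv z$,
\[
\alpha\dv y-\dv c\equiv\dv e:=\alpha\dv z-(1-\alpha)\dv x\pmod\Lambda .
\]
Let $\varphi$ be the density of $\mc N(0,\alpha I_m)$, and define
\[
\jmath(\dv c,\dv y)=\ln\Big[\mathrm{vol}(\Lambda)\sum_{\dv w\in\Lambda}\varphi(\alpha\dv y-\dv c+\dv w)\Big].
\]
Then \eqref{eq:m1} holds with equality. Keeping one term of the sum and using $\beta/\alpha=1+\beta$,
\begin{equation}\label{eq:jlow}
\jmath(\dv c,\dv y)\ge mC_R+\frac m2-\frac{\|\dv e\|^2}{2\alpha}-O(\ln m).
\end{equation}
Given $\dv x$, the vector $\dv e$ is Gaussian with covariance $\alpha^2I_m$, and its mean has squared norm at most $m\alpha(1-\alpha)$. Therefore
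\[
\ln\E\,e^{\lambda\|\dv e\|^2/(2\alpha)}\le\frac m2\Big[-\ln(1-\lambda\alpha)+\frac{\lambda(1-\alpha)}{1-\lambda\alpha}\Big]=\frac m2\Big[\lambda+\lambda^2\,\frac{\alpha(2-\alpha)}2+O(\lambda^3)\Big].
\]
With \eqref{eq:V} and \eqref{eq:jlow}, this proves \eqref{eq:m2}. Lemma~\ref{lem:tree} with $m'=m$ gives the rate $r-o(\epsilon_\ell)$ through the relay.

On the direct link, use the same lattice construction with the remaining power, which is positive for large $\ell$. Its blocks form a memoryless channel from $\dv c$ to $\dv y$. By \eqref{eq:m1} and the variational formula for divergence, $I(\dv c;\dv y)\ge\E\jmath(\dv c,\dv y)$. Since $\E\|\dv e\|^2\le m\alpha$, the bound \eqref{eq:jlow}, written for this link, gives $I(\dv c;\dv y)\ge m\Gamma(C_R)-O(\ln m)$. An independent message, decoded separately, thus adds the rate $\Gamma(C_R)-O(\ln m/m)$. The total is
\[
r+\Gamma\big(r+(1+\theta)\epsilon_\ell\big)-o(\epsilon_\ell)=r+\Gamma(r)-\kappa(1+\theta)\epsilon_\ell-o(\epsilon_\ell).
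\]
Since $\theta>0$ is arbitrary, this proves the bound for fixed $k$. The choice \eqref{eq:choice} proves it for $C_L$, and letting $L\to\infty$ identifies $C_\infty$. \qed

\subsection{Analysis of Some Special Cases}\label{secIV_C}

The following cases show which features cause the slow convergence.

\begin{itemize}
\item[1)] \emph{No relay.} Consider a single-user DM channel with state, and let $U$ attain the Gel'fand--Pinsker capacity $I(U;Y)-I(U;S)$, with the input a function of $(U,S)$. The strong functional representation lemma \cite{LE18} gives a variable $Z$, independent of $S^m$, such that $U^m$ is a function of $(Z,S^m)$ and $H(U^m|Z)\le mI(U;S)+O(\ln m)$. As in \cite{LE18}, regard $Z$ as the input of a block channel. Then $I(Z;Y^m)\ge I(U^m;Y^m)-H(U^m|Z)$. With $m=L+1$, the loss is $O(\ln L/L)$.

\item[2)] \emph{Informed relay.} If the relay learns $S_i$ at time $i$, it can invert $\pi_{S_i}$ and use decode-and-forward with long blocks. The loss is then zero in the setting of Theorem~\ref{thm:dm}. In the setting of Theorem~\ref{thm:g} it is $O(\ln L/L)$, by lattice precoding with $m=L+1$ on both source links. The same holds if the relay link has no state, which is the analogue of the degenerate channel in \cite[Corollary 1]{ZSPV10}.

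\item[3)] \emph{Unequal hops in \eqref{eq:dm}.} If $C_R>r$, a block code sent one block ahead has exponentially small error probability, so the loss is exponentially small in $L$. If $C_R<r$, the loss can be zero. For example, let $Y_2=X_1+Z$ and $Y_3=X_2+S$ modulo $q$. The source sends $U_{i+1}-S_{i+1}$ at time $i$, where $U^n$ is a codeword, and the relay repeats its last output. Then $Y_{3,i+1}=U_{i+1}+Z_i$, so $L=1$ already achieves $C_R$. We do not determine the loss for general $C_R<r$, or in \eqref{eq:g} when \eqref{eq:power} fails.
\end{itemize}

\subsection{Numerical Examples and Discussion}\label{secIV_D}

Let the relay link be $X_2\oplus S$ with $S\sim\mathrm{Bernoulli}(p)$, for any fixed $0<p<1$. If $W$ is the quaternary erasure channel with erasure probability $1/2$, then $C_R=\ln2$ and $V=(\ln2)^2$. Theorem~\ref{thm:dm} gives
\[
C_L=1-(1+o(1))\sqrt{\ln L/L}\quad\text{bits per channel use}.
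\]
For the channel \eqref{eq:g} with $N_2=N_3=1$ and $P_1=10$, we have $\kappa=1/2$, $V=15/32$ and $C_\infty=2.5$ bits. The loss is asymptotic to approximately $0.494\sqrt{\ln L/L}$ bits.

In both examples the leading term is the same for every $p\in(0,1)$, although it disappears at $p=0$. A rare state thus requires, asymptotically, as much lookahead as a uniform one. The reason is \eqref{eq:early}: near capacity, almost nothing about a relay input can be delivered before the source has seen the corresponding state.

\end{document}
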